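# Choquet integral with learned utilities: what can replace an antichain?

Claude

*Autonomous unpublished manuscript*

**Abstract.** With two criteria and free utility functions, consistent preferences on a finite antichain are always representable by a Choquet integral. We ask which finite sets of alternatives share this property. For two criteria, nondecreasing utilities and capacities other than min and max, they are exactly the sets without a *lock*, a configuration that can be chosen with at most six points. Allowing min and max changes nothing if the set contains five pairwise incomparable alternatives, and both constants are optimal. We also treat the strict Pareto condition, for classes of sets closed under juxtaposition, and any number of criteria, for connected sets and strictly monotone capacities. Finally, the antichain result fails with three or more criteria, and representability of a given list of comparisons is NP-hard with two.

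## 1 Introduction

The Choquet integral was brought into decision theory by Schmeidler [12] and is now a standard model in multi-criteria decision aid [7]. Its inputs must lie on a common scale, so each criterion needs a utility function, and several methods learn these functions together with the capacity [1, 3]. Bouyssou, Couceiro, Labreuche, Marichal and Mayag [2] studied the expressivity of the resulting model. Their positive result, Proposition 1 of [2], concerns two criteria: if the compared alternatives form a finite antichain, then all preferences compatible with transitivity and the Pareto condition are representable.

Later characterizations of the model concern rich domains. Timonin [15, 16] axiomatized it under solvability assumptions, and Labreuche [10] gave conditions on the overall utility function. For finite sets, there are experiments on expressivity [11] and cancellation conditions for the additive model [13]. The sets on which every function is a sum of univariate functions, not required to be monotone, are also known [4]. We know of no extension of the antichain result, and we address two questions about it.

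The first question is which sets can replace the antichain when there are two criteria. Theorem 1 turns the sufficient condition of [2] into a necessary and sufficient one, the absence of locks. It applies to all finite sets when min and max are excluded, as they are in the two-criteria model of [2, Section 4.1]. With arbitrary capacities, it applies to all finite sets of width at least five. For smaller widths the condition is then sufficient but not necessary, and we do not classify the exceptions. Under the strict Pareto condition more sets qualify. Theorem 2 identifies the two maximal classes of such sets that are closed, as antichains are, under juxtaposition.

The second question is how far one can go beyond this setting. In Section 5.1 the lock criterion is extended to $n$ criteria, for connected sets and strictly monotone capacities, and the antichain result is disproved for every $n\ge3$. In Section 5.2 we show that testing a given list of comparisons is NP-hard for $n=2$. The non-convexity of this problem was noted in [17]; see [5] for a hardness result on another preference model.

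## 2 Preliminaries

### 2.1 The Choquet integral

Let $X=X_1\times\dots\times X_n$ be a product of chains, ordered componentwise by $\le$, and let $D\subseteq X$ be finite and nonempty. A *utility function* is a nondecreasing map $u_i:X_i\to\mathbb R$. It suffices to define it on the levels used in $D$, since it then extends as a step function.

A *capacity* is a monotone set function $\mu$ on $\{1,\dots,n\}$ with $\mu(\emptyset)=0$ and $\mu(\{1,\dots,n\})=1$. If $t_{\tau(1)}\le\dots\le t_{\tau(n)}$, then

$$C_\mu(t)=\sum_{i=1}^n t_{\tau(i)}\big[\mu(\{\tau(i),\dots,\tau(n)\})-\mu(\{\tau(i+1),\dots,\tau(n)\})\big].$$

We write $V(x)=C_\mu(u_1(x_1),\dots,u_n(x_n))$. A function is *additive* on a set if it has the form $\sum_i g_i(x_i)$ there, with every $g_i$ **nondecreasing**. Additive functions form a convex cone containing the constants.

For $n=2$, put $\alpha=\mu(\{1\})$ and $\beta=\mu(\{2\})$. Then

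$$C_\mu(s,t)=\begin{cases}\alpha s+(1-\alpha)t&\text{if } s\ge t,\\ (1-\beta)s+\beta t&\text{if } s\le t.\end{cases}$$

The capacity is *Boolean* if $\alpha,\beta\in\{0,1\}$, which gives min, max and the two projections. Reversing both chains and changing all signs preserves the model and exchanges min with max. We call this *duality*.

**Lemma 1** *Let $n=2$.*

*(a) If $\mu$ is not Boolean, every additive function on $D$ equals $V$ for suitable utility functions.*

*(b) If $\mu$ is neither min nor max, $C_\mu$ is strictly increasing in at least one variable.*

**Proof:** (a) Say $0<\alpha<1$, the case $0<\beta<1$ being symmetric. Take $u_1=(g_1+M)/\alpha$ and $u_2=(g_2-M)/(1-\alpha)$, with $M$ so large that $u_1\ge u_2$ on $D$.

(b) $C_\mu$ is strictly increasing in $s$ if $\alpha>0$ and $\beta<1$, and in $t$ if $\alpha<1$ and $\beta>0$. Both conditions fail only if $\alpha=\beta\in\{0,1\}$. ■

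Part (a) is the confounding of weights and utilities discussed in [17].

### 2.2 Dominance and preference information

*Preference information* on $D$ is a list of statements $x\succ y$, $x\succsim y$ or $x\sim y$. A function $f$ *satisfies* it if, respectively, $f(x)>f(y)$, $f(x)\ge f(y)$ or $f(x)=f(y)$. The *order of $f$* is the list of all statements that $f$ satisfies.

The information is *consistent* if some nondecreasing $f:D\to\mathbb R$ satisfies it. Equivalently, it extends to a weak order on $X$ in which $x\ge y$ implies $x\succsim y$. It is *representable* if some $V$ satisfies it.

A nonempty set is *connected* if its comparability graph is connected, and its *components* are those of this graph. Its *width* is the largest size of an antichain in it. We write $\bigvee A$ and $\bigwedge A$ for the componentwise maximum and minimum of $A$, and ${\downarrow}A$ for the set of points of $D$ that are $\le$ some point of $A$.

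For $n=2$, write $x\lhd y$ if $x_1<y_1$ and $x_2>y_2$. This relation is transitive, and two points are incomparable exactly when $x\lhd y$ or $y\lhd x$. For sets, $E\lhd F$ means that $x\lhd y$ for all $x\in E$ and $y\in F$.

**Lemma 2** *Let $n=2$.*

*(a) If $E,F$ are connected and no point of $E$ is comparable with a point of $F$, then $E\lhd F$ or $F\lhd E$.*

*(b) If $E\lhd F$, every $V$ is additive on $E$ or on $F$.*

**Proof:** (a) Comparable points $x,x'$ cannot satisfy $x\lhd y\lhd x'$. So the direction of $\lhd$ between a point of $E$ and a point of $F$ does not change along paths in $E$ or in $F$.

(b) If $u_1(x_1)\le u_2(x_2)$ throughout $E$, then $V$ is additive on $E$. Otherwise $u_1(x_1)>u_2(x_2)$ for some $x\in E$. Then $u_1(y_1)>u_2(y_2)$ for all $y\in F$, and $V$ is additive on $F$. ■

The observation in (b) underlies Example 1 of [2] and Axiom A3 of [15].

## 3 Choquet integral: what remains testable when utilities are learned

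### 3.1 An example with five students

Five students have the following marks out of 20.

| | $O$ | $P$ | $Q$ | $Z$ | $R$ |
|---|---|---|---|---|---|
| Mathematics | 8 | 9 | 16 | 12 | 5 |
| Language | 8 | 16 | 9 | 12 | 20 |

A jury rejects anyone with a mark below 10, unless the other mark is perfect. It states $O\sim P\sim Q$, $Z\succ P$ and $R\succ P$. This information is consistent, but it is not representable. As we now show, the statements on $O,P,Q,Z$ force the integral to be min, and the statement on $R$ then excludes min.

### 3.2 Locks, peaks and dips

**Definition 1** *A* lock *of $D$ is a pair $(A,B)$ of connected subsets of $D$ such that*

$$\bigvee A\ge\bigwedge B,\qquad\text{but } a\not\ge b\ \text{ for all } a\in A,\ b\in B.$$

*It is an* upper lock *if $|B|=1$ and a* lower lock *if $|A|=1$. These locks are called* one-sided*, and the single point is their* centre*. A function* closes *the lock if it is constant on $A$ and on $B$, with a larger value on $B$.*

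Every lock is closed by a nondecreasing function, namely the indicator of $D\setminus{\downarrow}A$. For $n=2$, Lemma 2(a) shows that $A\cup B$ is connected, so a lock lies in one component of $D$.

**Lemma 3** *Let $n=2$. If $V$ closes a lock, then $\mu$ is min or max.*

**Proof:** Otherwise, by Lemma 1(b), we may assume that $C_\mu$ is strictly increasing in its second variable. Then $x\le y$ and $V(x)=V(y)$ imply $u_2(x_2)=u_2(y_2)$. By connectedness, $u_2$ is constant on $A$ and on $B$. Since $\bigvee A\ge\bigwedge B$, its value on $A$ is at least its value on $B$. For the same reason there are $a\in A$ and $b\in B$ with $a_1\ge b_1$. Hence $V(a)\ge V(b)$, a contradiction. ■

A triple $(p,z,q)$ in $D$ is a *peak* of $f$ if $z\le p\vee q$ and $f(z)>\max\{f(p),f(q)\}$. It is a *dip* if $z\ge p\wedge q$ and $f(z)<\min\{f(p),f(q)\}$. Note that $p\lhd z\lhd q$ implies $p\wedge q\le z\le p\vee q$. The next lemma is a finite form of the known characterizations of max and min [8].

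**Lemma 4** *Let $n=2$ and let $f$ be nondecreasing on $D$. The order of $f$ is representable with max iff $f$ has no peak, and with min iff $f$ has no dip.*

**Proof:** With max we have $V(p\vee q)=\max\{V(p),V(q)\}$, which excludes peaks. Conversely, put $u_i(t)=\min\{f(x):x\in D,\ x_i\ge t\}$. Then $u_i(z_i)\le f(z)$ for $i=1,2$. If both inequalities are strict, the two minimizers form a peak with $z$. So in the absence of peaks $f=\max(u_1,u_2)$. The case of min is dual. ■

In Section 3.1, any function satisfying the jury's statements closes the lock $(\{P,O,Q\},\{Z\})$. It also has the peak $(P,Z,Q)$ and the dip $(R,P,Z)$.

### 3.3 The shape of locks with 2 criteria

For $t\in X$, let

$$N_t=\{x:x_1<t_1,\ x_2\ge t_2\},\qquad S_t=\{x:x_1\ge t_1,\ x_2<t_2\}.$$

Thus $N_t\lhd S_t$. A *fence* is a sequence $a^0>a^1<a^2>\dots<a^{2r}$, with $r\ge1$, whose nonconsecutive points are incomparable.

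**Lemma 5** *Let $n=2$.*

*(a) If a point of $D$ is comparable with three points $p\lhd w\lhd q$ of $D$, then $D$ has a four-point one-sided lock with centre $w$.*

*(b) Let $A\subseteq D$ be connected, let $t\le\bigvee A$, and suppose that no point of $A$ is $\ge t$. Then $A$ contains a fence with $a^0\in N_t$ and $a^{2r}\in S_t$, whose other points are below $t$ strictly in both coordinates.*

*(c) If $D$ has a lock but no one-sided lock, it has a lock with $|A|=|B|=3$ in a component of width 2.*

**Proof:** (a) The point, say $c$, lies below all three or above all three. In the first case $(\{p,c,q\},\{w\})$ is a lock, and in the second case $(\{w\},\{p,c,q\})$ is one.

(b) The set $A$ meets both $N_t$ and $S_t$. Take a shortest path in $A$ from $N_t$ to $S_t$. It has inner points, because $N_t\lhd S_t$. They lie in neither set, so they are below $t$ strictly in both coordinates. The path has no chord, so its steps alternate in direction. Its first step goes down and its last step goes up.

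(c) Choose a lock $(A,B)$ with $|A|+|B|$ maximal. Suppose that some $x\in D\setminus(A\cup B)$ is comparable with a point of $A\cup B$. If $x$ is above a point of $B$, it can be added to $B$. If it is below a point of $A$, it can be added to $A$. Otherwise it can be added to whichever of the two sets contains a point comparable with it. Each case contradicts maximality, so $A\cup B$ is a component.

Put $s=\bigvee A$ and $t=\bigwedge B$. As there is no one-sided lock, no point of $A$ is $\ge t$ and no point of $B$ is $\le s$. Take a fence in $A$ as in (b). Its point $a^1$ lies below all of $B$, so $B$ has width at most 2 by (a). Dually, $A$ has width at most 2.

It follows that $r=1$, and that $A_N=A\cap N_t$ and $A_S=A\cap S_t$ are chains. Replace $a^0$ and $a^2$ by the greatest elements of these chains. This gives a connected three-point subset of $A$ with maximum $s$. Dually, $B$ has a connected three-point subset with minimum $t$. The two subsets form a lock.

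By duality, $B_N=\{b\in B:b_1\le s_1\}$ and $B_S=\{b\in B:b_2\le s_2\}$ are chains. For $a\in A_N$ and $b\in B_N$ we have $a_1<t_1\le b_1$ and $a_2\le s_2<b_2$. So $A_N\cup B_N$ is a chain, and likewise $A_S\cup B_S$. The remaining points of $A$ lie below all of $B$, and the remaining points of $B$ lie above all of $A$. Hence an antichain that meets both $A$ and $B$ is covered by two chains, and the component has width 2. ■

By (b), the set $A$ of an upper lock with centre $z$ can always be reduced to a fence from $N_z$ to $S_z$.

## 4 Representability by Choquet integrals with 2 criteria

### 4.1 Counter-examples on wide sets

**Lemma 6** *Let $n=2$. If $D$ has a lock and has width at least 5, then some consistent information on $D$ is not representable.*

**Proof:** By Lemmas 3 and 4, it suffices to find a nondecreasing $f$ that closes a lock and has both a peak and a dip. Let $W\subseteq D$ be an antichain of five points.

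Suppose first that $D$ has no one-sided lock. By Lemma 5(c), some component $K$ of width 2 contains a lock. Define $f$ on $K$ so as to close it. At least three points of $W$ lie outside $K$. Together with any point of $K$, they form an antichain $y^1\lhd y^2\lhd y^3\lhd y^4$. Give these four points the values $c,c+1,c,c+1$, where $c$ is chosen to agree with $f$ on $K$. Any function on an antichain has a nondecreasing extension, so we can complete $f$ on $D\setminus K$. Then $(y^1,y^2,y^3)$ is a peak and $(y^2,y^3,y^4)$ is a dip.

Suppose now that $D$ has a one-sided lock with centre $z$. If $z$ is comparable with three points of $W$, Lemma 5(a) lets us replace this lock by one whose centre belongs to $W$. We may therefore assume that at least three points of $W$ are incomparable with $z$. Two of them lie on the same side of $z$. Up to duality and an exchange of the criteria, we thus have an upper lock $(A,\{z\})$ and points $y\lhd y'\lhd z$. Reduce $A$ to a fence $a^0,\dots,a^{2r}$ from $N_z$ to $S_z$. There are two cases.

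- No point of $A$ is $\le y'$. Let $f$ be $-1$ on ${\downarrow}\{y'\}$, $0$ on the rest of ${\downarrow}A$, and $1$ elsewhere. Then $f$ closes the lock, $(a^0,z,a^{2r})$ is a peak, and $(y,y',z)$ is a dip.

- We have $a^j\le y'$ for some $j$. Put $A'=\{y',a^j,\dots,a^{2r}\}$. Then $(A',\{z\})$ is a lock. All points of $A'$ have second coordinate at most $y'_2$, so $y\notin{\downarrow}A'$. The indicator of $D\setminus{\downarrow}A'$ closes this lock. It has the peak $(y',z,a^{2r})$ and the dip $(y,y',z)$. ■

### 4.2 Necessary and sufficient conditions for representability

The next proof reduces the problem to connected up-sets with connected complement. This idea comes from the face structure of order polytopes [14].

**Lemma 7** *Suppose that $D$ has no lock, and that $D$ is connected or $n=2$. Then every nondecreasing function on $D$ is additive.*

**Proof:** Let $D$ be connected. A nondecreasing function is a constant plus a nonnegative combination of indicators of up-sets. The components of an up-set are again up-sets. So it suffices to treat the indicator $\mathbf 1_U$ of a connected up-set $U\ne D$.

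Let $A^1,\dots,A^r$ be the components of $D\setminus U$. Each is a down-set and contains a point comparable with a point of $U$. Hence each $B^j=D\setminus A^j$ is a connected up-set. Since $(A^j,B^j)$ is not a lock, there is a criterion $i$ with

$$\max_{x\in A^j}x_i<\min_{x\in B^j}x_i .$$

Thus $\mathbf 1_{B^j}$ is a nondecreasing function of $x_i$ alone. Therefore $\mathbf 1_U=\sum_j\mathbf 1_{B^j}-(r-1)$ is additive.

Now let $n=2$, and let $f$ be nondecreasing on $D$. By Lemma 2(a), the components of $D$ can be listed as $K^1\lhd\dots\lhd K^m$. Write $f=g_1^j+g_2^j$ on $K^j$. On the levels used by $K^j$, set $g_1=g_1^j+jM$ and $g_2=g_2^j-jM$. For large $M$, both functions are nondecreasing, and $f=g_1+g_2$. ■

**Theorem 1** *Let $D$ be a finite subset of a product of two chains. The following statements are equivalent.*

1. *Every consistent information on $D$ is representable with some capacity other than min and max, which may depend on the information.*
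2. *$D$ has no lock.*
3. *No subset of $D$ with at most six points has a lock.*
4. *For every non-Boolean capacity $\mu$ and every nondecreasing $f:D\to\mathbb R$, there are utility functions such that $f(x)=C_\mu(u_1(x_1),u_2(x_2))$ on $D$.*

*If $D$ has width at least 5, they are also equivalent to:*

5. *Every consistent information on $D$ is representable, with no restriction on the capacity.*

**Proof:** Lemmas 7 and 1(a) give $2\Rightarrow4$. Clearly 4 implies 1 and 5. Lemma 3, applied to the order of a function closing a lock, gives $1\Rightarrow2$. Lemma 6 gives $5\Rightarrow2$ when the width is at least 5. The implication $2\Rightarrow3$ is trivial.

For $3\Rightarrow2$, suppose that $D$ has a lock. If it has no one-sided lock, Lemma 5(c) gives a lock with six points. Otherwise, by duality, take an upper lock with centre $z$ and fence $a^0,\dots,a^{2r}$. If $r\le2$, it has at most six points. If $r\ge3$, the pairwise incomparable points $a^1,a^3,a^5$ lie below $z$, and Lemma 5(a) gives a lock with four points. ■

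The connected subsets of an antichain are singletons, so an antichain has no lock. Proposition 1 of [2] is therefore a special case of $2\Rightarrow4$. Sets whose components are chains have no lock either. By Lemma 5, neither do sets in which each point is comparable with at most two others. Statement 3 can be tested in polynomial time.

### 4.3 The constants six and five

**Example 1** Let $A=\{(2,4),(1,1),(4,2)\}$ and $B=\{(3,5),(6,6),(5,3)\}$. Then $(A,B)$ is a lock. The set $A\cup B$ has width 2, and no two of its points share a level. So it has no one-sided lock, because the centre and the two ends of the fence would form an antichain. By Lemma 5(c), no proper subset has a lock. Hence six cannot be replaced by five in statement 3.

**Proposition 1** *There is a set of width 4 that has a lock and satisfies statement 5 of Theorem 1.*

**Proof:** Let $D$ consist of the points

$$\begin{array}{llll}o=(3,3),&p=(4,6),&c=(1,5),&d=(2,8),\\ z=(7,7),&q=(6,4),&c'=(5,1),&d'=(8,2).\end{array}$$

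Its covering relations are $o<p<z$, $o<q<z$, $c<p$, $c<d$, $c'<q$ and $c'<d'$. It has width 4, and $(D\setminus\{z\},\{z\})$ is a lock. Exchanging the criteria is a symmetry of $D$.

Let $f$ be nondecreasing, and put $\delta=[f(z)-f(q)]-[f(p)-f(o)]$. We claim that $f$ is additive if

$$-[f(p)-f(c)]-[f(q)-f(c')]\ \le\ \delta\ \le\ [f(d)-f(c)]+[f(d')-f(c')].\tag{1}$$

Let $e_k$ and $e'_k$ denote the increments of $g_1$ and $g_2$ from level $k-1$ to level $k$. By (1), we can choose nonnegative increments satisfying the following equations and their mirror images under the symmetry. All other increments are zero.

- If $\delta\ge0$: $\ e_3=f(p)-f(c)$, $\ e_5=f(q)-f(o)$, $\ e_7+e_8=f(d')-f(c')$, $\ e_7+e'_7=\delta$.
- If $\delta<0$: $\ e_8=f(d')-f(c')$, $\ e_5=f(z)-f(p)$, $\ e_3+e_4=f(p)-f(c)$, $\ e_4+e'_4=-\delta$.

Then $g_1+g_2$ and $f$ have the same increment along every covering relation, which proves the claim.

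By Lemma 4, we may assume that $f$ has a peak and a dip. By symmetry, we may assume $f(p)\le f(q)$. Peaks and dips lie on three-point antichains. In such an antichain the left point is $c$, $d$ or $p$, the middle point is $o$, $p$, $q$ or $z$, and the right point is $c'$, $d'$ or $q$. We obtain (1) by adding a constant $M$ to all values above a threshold, which preserves the order of $f$.

- If the two brackets defining $\delta$ are both zero or both positive, such a change gives $\delta=0$.

- Let $f(o)=f(p)$ and $f(q)<f(z)$, so that $\delta>0$. The dip forces $f(d)>f(p)$. Add $M$ to all values greater than $f(p)$. If $f(p)<f(q)$, then $\delta$ is unchanged and the upper bound in (1) grows by at least $M$. If $f(p)=f(q)$, the dip also forces $f(d')>f(q)$. Then $\delta$ grows by $M$ and the upper bound by $2M$.

- Let $f(o)<f(p)$ and $f(q)=f(z)$, so that $\delta<0$. The peak forces $f(c')<f(q)$. Add $M$ to all values at least $f(q)$. If $f(p)<f(q)$, then $\delta$ is unchanged and the lower bound falls by $M$. If $f(p)=f(q)$, the peak also forces $f(c)<f(p)$. Then $\delta$ falls by $M$ and the lower bound by $2M$.

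In the last two cases (1) holds for large $M$. Lemma 1(a) completes the proof. ■

### 4.4 The case of the strict Pareto condition

Information is *strictly consistent* if it is satisfied by a function $f$ such that $x<y$ implies $f(x)<f(y)$. A *copy* of a set is its image under strictly increasing relabellings of the levels it uses. A *juxtaposition* of $D$ and $D'$ is a set $E\cup E'$, where $E\lhd E'$ are copies of $D$ and $D'$. A class is *closed under juxtaposition* if it contains a juxtaposition of any two of its members, equal or not.

**Theorem 2** *Let $n=2$.*

*(a) If $D$ has no upper lock, or has no lower lock, then every strictly consistent information on $D$ is representable with any prescribed non-Boolean capacity.*

*(b) Suppose that $D$ has four distinct components, two containing an upper lock and two containing a lower lock. Then some linear order on $D$ extending dominance is not representable.*

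*(c) Let $\mathcal K$ be a class of finite sets closed under juxtaposition. All strictly consistent information on all members of $\mathcal K$ is representable iff no member has an upper lock or no member has a lower lock.*

**Proof:** (a) By duality, assume that $D$ has no upper lock. For $z\in D$, let $E=\{x\in D:x\not\ge z\}$. We first construct an additive function $h_z$ that equals 1 at $z$ and vanishes on $E$.

If $E$ misses $N_z$, take $h_z(x)=\mathbf 1[x_2\ge z_2]$. If $E$ misses $S_z$, take $h_z(x)=\mathbf 1[x_1\ge z_1]$. Otherwise, list the components of $E$ in the order $\lhd$. None of them meets both $N_z$ and $S_z$, since it would form an upper lock with $z$. As $N_z\lhd S_z$, we can therefore partition $E$ into nonempty sets $E'\lhd E''$, where $E'$ misses $S_z$ and $E''$ misses $N_z$. Let $s$ be the largest first coordinate in $E'$, and $t$ the largest second coordinate in $E''$. Then $s<z_1$ and $t<z_2$, and we take

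$$h_z(x)=\mathbf 1[x_1>s]+\mathbf 1[x_2>t]-1 .$$

Now let $f$ be strictly increasing on $D$. Start from the zero function and process the level sets $L$ of $f$ from the lowest to the highest. For $z\in L$, the function $h_z$ vanishes on all earlier level sets and on $L\setminus\{z\}$. By adding nonnegative multiples of these functions, we can bring all points of $L$ to a common value above those of the earlier level sets, which do not change. The result is additive and has the same order as $f$. Apply Lemma 1(a).

(b) Reduce the four locks to fences or dual fences. Order the fence of each upper lock by

$$a^{2r-1}\prec a^{2r}\prec a^{2r-3}\prec a^{2r-2}\prec\dots\prec a^1\prec a^2\prec a^0,$$

and order the dual fences dually. From worst to best, rank the two lower centres, the two fences of the upper locks, the two dual fences of the lower locks, and the two upper centres. This ranking is compatible with dominance, so it extends to a linear order on $D$ that extends dominance.

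Suppose that $V$ represents this order. By Lemma 2, $V$ is additive on all components except at most one. Hence it is additive on one of the upper locks, say $(A,\{z\})$, and on one of the lower locks, say $(\{w\},B)$. Write $V=g_1+g_2$ on $A\cup\{z\}$, and let $\operatorname{osc}_A=\max_AV-\min_AV$. Since $z_1\le a_1^{2r}$ and $z_2\le a_2^0$, we have

$$V(z)-\max_AV=V(z)-V(a^0)\le g_1(a_1^{2r})-g_1(a_1^0)\le\sum_{j=1}^r\big[V(a^{2j})-V(a^{2j-1})\big]\le\operatorname{osc}_A .$$

The second inequality holds because $g_1$ does not increase on descending steps, and increases by no more than $V$ on ascending steps. The last holds because the intervals $[V(a^{2j-1}),V(a^{2j})]$ are disjoint. Dually, $\min_BV-V(w)\le\operatorname{osc}_B$. The ranking now gives

$$\operatorname{osc}_A<\min_BV-V(w)\le\operatorname{osc}_B<V(z)-\max_AV\le\operatorname{osc}_A,$$

a contradiction.

(c) Sufficiency is (a). If both kinds of lock occur in $\mathcal K$, repeated juxtaposition produces a member to which (b) applies. ■

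A lock lies in one component, so the sets without upper locks form a class closed under juxtaposition, and so do the sets without lower locks. These are the two maximal classes. The first contains every set in which the points dominating any given point form a chain. An antichain together with one alternative dominating it is an example, although this set has a lower lock as soon as the antichain has three points.

## 5 Beyond two criteria and beyond conditions on the set

### 5.1 The case of $n$ criteria

A capacity is *strictly monotone* if $\mu(S)<\mu(T)$ whenever $S\subsetneq T$.

**Theorem 3** *Let $D$ be a finite connected subset of a product of $n\ge2$ chains. Every consistent information on $D$ is representable with some strictly monotone capacity iff $D$ has no lock. In that case, for every strictly monotone capacity, every nondecreasing function on $D$ equals $V$ for suitable utility functions.*

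**Proof:** If $\mu$ is strictly monotone, $C_\mu$ is strictly increasing in every variable. If $V$ closed a lock $(A,B)$, each $u_i$ would be constant on $A$ and on $B$, with a value on $A$ at least that on $B$. This would give $V(a)\ge V(b)$ for $a\in A$ and $b\in B$, which is absurd. So the absence of locks is necessary.

Conversely, if there is no lock, Lemma 7 writes any nondecreasing $f$ as $\sum_ig_i$. Put $w_i=\mu(\{i,\dots,n\})-\mu(\{i+1,\dots,n\})>0$ and $c=\sum_i i\,w_i$. Take $u_i=g_i/w_i+M(i-c)$. For large $M$ we have $u_1\le\dots\le u_n$ on $D$, and so $V=\sum_iw_iu_i=f$. ■

Connectedness cannot be dropped. The following counter-example uses many violations of the Thomsen condition [9].

**Proposition 2** *For every $n\ge3$, some consistent information on a finite antichain of $\mathbb Z^n$ is not representable, whatever the capacity.*

**Proof:** Let $s=6(n-2)$. There are $s(s+1)/2$ triples $c$ of nonnegative integers with sum $s-1$. For each of them, let the *block* $H_c$ consist of the six points $(3c+\pi,0,\dots,0)$, where $\pi$ ranges over the permutations of $(0,1,2)$. The blocks are disjoint. All points have the same coordinate sum, so they form an antichain.

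In each block, prefer the three points given by the cyclic shifts of $(0,1,2)$ strictly to the other three. This information is consistent. The two groups of three use the same levels on every criterion, so a representing $V$ cannot be additive on any block.

Consequently, each block is *split* by some pair of criteria $i<j$: it contains a point with $u_i(x_i)>u_j(x_j)$ and a point with $u_i(x_i)<u_j(x_j)$. Indeed, a block that is not split is sorted by a single permutation $\tau$, and $V$ is additive on it. We count the blocks split by each pair.

- Let $i<j\le3$. As in Lemma 2(b), two blocks with $c_i<c'_i$ and $c_j>c'_j$ cannot both be split. So the pairs $(c_i,c_j)$ of the split blocks form a chain. Their sums are distinct and less than $s$, so at most $s$ blocks are split.

- Let $i\le3<j$. Then $u_j$ is constant on the antichain, so all split blocks have the same $c_i$. Again there are at most $s$ of them.

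The other pairs split no block. Hence at most $3(n-2)s<s(s+1)/2$ blocks are split, a contradiction. ■

### 5.2 The case of a given list of comparisons

The authors of [2] ask for a full characterization of representable preferences. For finite data, no such characterization can be checked in polynomial time unless P = NP.

**Theorem 4** *It is NP-hard to decide whether a finite list of strict comparisons between points of $\mathbb Z^2$ is representable.*

**Proof:** We reduce from 3-SAT with three distinct variables in each clause [6]. A *square* is a set $\{s,s'\}\times\{t,t'\}$ with $s<s'$ and $t<t'$. Each of its two rows $e=(x,y)$, where $x<y$, has a *gap* $\gamma(e)=V(y)-V(x)$. If $V$ is additive on the square, the two gaps are equal.

*Construction.* Create one square for each occurrence of a literal. Stack the squares of the positive occurrences of variable $k$, each strictly above the previous one in both coordinates, to form a set $P_k$. Stack those of the negative occurrences to form $\bar P_k$. Place the stacks so that $P_k\lhd\bar P_k$, and so that both lie strictly above the stacks of all earlier variables in both coordinates.

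Consider a clause with squares $Q_1,Q_2,Q_3$, with indices taken modulo 3. For each $i$, let $e=(x,y)$ be the upper row of $Q_i$, and let $e'=(x',y')$ be the lower row of $Q_{i+1}$. Add two *transfer squares*. In each of them, call the rows $(\xi,\eta)$ and $(\xi',\eta')$, the first being the lower row iff the variable of $Q_i$ precedes that of $Q_{i+1}$. Impose

$$x\succ\xi,\qquad\eta\succ y,\qquad\xi'\succ x',\qquad y'\succ\eta'.\tag{2}$$

Place all transfer squares in a sequence ordered by $\lhd$, followed in this order by the union of the stacks. The construction takes polynomial time.

*From a representation to an assignment.* By Lemma 2(b), $V$ is additive on at least one of the two transfer squares attached to $e$ and $e'$. So (2) gives $\gamma(e)<\gamma(e')$. If $V$ were additive on each of $Q_1,Q_2,Q_3$, these inequalities would form a strict cycle. Hence each clause has a square on which $V$ is not additive. By Lemma 2(b) again, such squares cannot occur in both $P_k$ and $\bar P_k$. Making their literals true satisfies the formula.

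*From an assignment to a representation.* Take $\alpha=\beta=2/3$. Select one true literal in each clause, and renumber cyclically so that its square is $Q_1$. We give $Q_1$ lower gap 6 and upper gap 3. We give $Q_2$ both gaps 4, and $Q_3$ both gaps 5. Then $\gamma(e')\ge\gamma(e)+1$ for every pair $e,e'$ above.

To realize these gaps, let $L$ be 20 times the number of occurrences. For the $j$-th square of a stack, put $c=20(j-1)$, and let $g$ be its prescribed gap if it is not selected. Use the following utilities.

| Square | Values of $u_1$ | Values of $u_2$ |
|---|---|---|
| selected | $c,\ c+9$ | $c,\ c+9$ |
| true literal, not selected | $c,\ c+3g$ | $c+15,\ c+16$ |
| false literal, in $P_k$ | $c-2L,\ c-2L+3g$ | $c+2L,\ c+2L+1$ |
| false literal, in $\bar P_k$ | $c+2L,\ c+2L+3g/2$ | $c-2L,\ c-2L+1$ |

Then add $10kL$ to all utilities of variable $k$. The utilities are nondecreasing and the gaps are as prescribed. Moreover, the values of $V$ for a later variable exceed those for an earlier one by at least $5L$.

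On a transfer square, prescribe the values $V(\xi)=V(x)-\frac14$ and $V(\xi')=V(x')+\frac14$, and give both rows the gap $\gamma(e)+\frac12$. These values satisfy (2). The upper row receives larger values than the lower row, so they can be written as $\frac13u_1+\frac23u_2$ with nondecreasing $u_1,u_2$. This expression is unchanged when $(u_1,u_2)$ is replaced by $(u_1-2M,u_2+M)$. Treat the transfer squares from right to left, taking $M$ large enough each time. Then $u_1\le u_2$ on each of them, so $V$ takes the prescribed values, and both utility functions are nondecreasing on all the levels used. ■

## 6 Conclusion

With two criteria, the antichain result of [2] rests on the absence of locks. This condition is necessary and sufficient for all finite sets when min and max are excluded, and for sets of width at least five with arbitrary capacities. On a set without locks, every non-Boolean capacity fits all consistent data, even numerical scores. Such data therefore cannot determine the Shapley values or the interaction index unless the utility functions are further constrained.

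Three classifications remain open: the sets of width at most four when min and max are allowed, individual sets under the strict Pareto condition, and disconnected sets with three or more criteria.
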